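# How Much Must a Hint Say About Length? Tight Bounds for Online Learning with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization on the Euclidean unit ball with movement cost $\gamma\|x_t-x_{t-1}\|^{1+\epsilon}$, where $\gamma,\epsilon>0$. Bhaskara, Cutkosky, Kumar, and Purohit showed that hints about the *length* of the next cost vector, in addition to its direction, improve the regret polynomially. We determine how far the length hints can be weakened. For exact direction hints, a known horizon $T$, and an oblivious adversary, we find the minimax expected regret, up to constant factors, under two restrictions.

If a length hint takes $k$ values and may use a shared random seed with $J$ values, the exponent of $T$ is an explicit function of $J(k-1)$. For quadratic movement, one bit per round gives $\Theta(T^{1/5})$ deterministically, $\Theta(T^{1/7})$ with a single shared coin flip, and $\Theta(\log T)$ with unlimited shared randomness.

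If instead the whole sequence of length hints fits in $Q\le T$ bits, the regret is
$$\Theta\Big(1+\min\Big\{T^{\frac1{2+\epsilon}},\ \sqrt T\,\big(\ln(eT/Q)/Q\big)^{\epsilon/2}\Big\}\Big),$$
and randomness does not help.

## 1 Introduction

In online linear optimization (OLO), a learner repeatedly chooses a point $x_t$ and then pays $\langle c_t,x_t\rangle$ for a cost vector $c_t$ picked by an adversary. Its regret compares the total payment with that of the best fixed point. The optimal regret over $T$ rounds is $\Theta(\sqrt T)$. On the unit ball it drops to $O(\log T)$ if each cost vector is preceded by a hint correlated with its direction [6], and this guarantee degrades gracefully when some hints are wrong [2].

**Movement costs.** Bhaskara, Cutkosky, Kumar, and Purohit [3] added a penalty $\gamma\|x_t-x_{t-1}\|^{1+\epsilon}$ and found that direction is no longer all that matters. Up to logarithms, the optimal regret is $T^{1/(2+\epsilon)}$ with direction hints alone. It is $T^{\max(0,(1-\epsilon)/2)}$ if every hint also gives $\|c_t\|$ within a constant factor. How much length information does the better rate need, and what lies between the two rates?

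Limited hints have been studied without movement costs. Logarithmic regret needs only $O(\sqrt T)$ randomly timed hints [4], comparisons between two actions give constant regret [5], and budgets of noisy probes are treated in [7]. Advice complexity for metrical task systems [9] does involve movement, but it concerns the competitive ratio and an advisor who knows the future. Geometric quantization of magnitudes is familiar in control [8] and stochastic optimization [10], and shared randomness is known to improve one-bit estimation [1]. To our knowledge, the only earlier bounds for our question are the two endpoints in [3].

**Our results.** We let an advisor who sees the costs up to and including $c_t$ send a message along with the direction hint. The encoding is arbitrary and may depend on the history. For exact direction hints, the following bounds are tight up to factors depending only on $\epsilon$ and $\gamma$.

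First suppose that each message takes $k\ge2$ values, and that the advisor and learner share a random seed with $J$ values. Put
$$n=J(k-1)+1,\qquad \theta_n=\frac{1}{1+(1+\epsilon)(1+\epsilon+\dots+\epsilon^{n-1})}.$$
The minimax expected regret has order
$$R(T,k,J)=\begin{cases}T^{\theta_n}&\epsilon\ne1,\\ \min\{J,\ 1+\frac{\ln T}{k}\}\cdot T^{\theta_n}&\epsilon=1\end{cases}\tag{1}$$
(Theorems 3.3 and 4.3). The two exponents of [3] are $\theta_1$ and $\theta_\infty=\lim_n\theta_n$. For $\epsilon\neq1$, the rate $T^{\theta_\infty}$ is reached exactly when $J(k-1)\ge\ln\ln T/|\ln\epsilon|-O(1)$. For $\epsilon=1$, formula (1) includes these cases.

| Length hint in each round | Shared randomness | Regret |
|---|---|---|
| none | none | $\Theta(T^{1/3})$ |
| one bit | none | $\Theta(T^{1/5})$ |
| one bit | one coin flip for the whole game | $\Theta(T^{1/7})$ |
| one bit | unlimited | $\Theta(\log T)$ |
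| one of $\lceil\ln T\rceil$ values | none | $\Theta(1)$ |

Next suppose only that the whole message sequence has at most $2^Q$ possible values, where $1\le Q\le T$. With or without shared randomness, the minimax regret has order
$$R_{\rm tot}(T,Q)=1+\min\Big\{T^{\frac1{2+\epsilon}},\ \sqrt{T/N^{\epsilon}}\Big\},\qquad N=\frac{Q}{\ln(eT/Q)}\tag{2}$$
(Theorems 3.4 and 4.4). The first $T^{1/(2+\epsilon)}\log T$ bits therefore do not improve the rate. Matching exact length hints takes $\Theta(T)$ bits when $\epsilon\le1$ and $\Theta(T^{1/\epsilon}\log T)$ bits when $\epsilon>1$. Although the optimal regret stops improving at $\epsilon=1$, the information needed to attain it keeps falling.

The lower bounds hold already in one dimension. The upper bounds are dimension-free, and they extend to uniformly correlated direction hints at an additive cost of $O(\log T)$. Unlike [3], we assume that no hint is bad and that the correlation parameter is known.

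## 2 Preliminaries

Fix $\epsilon,\gamma>0$, $\alpha\in(0,1]$, and a horizon $T\ge2$, all known to the players. Constants may depend on $\epsilon,\gamma,\alpha$ and on nothing else. Write
$$p=1+\epsilon,\qquad q=1+1/\epsilon,\qquad \rho_0=T^{\theta_\infty}=\max\{1,T^{(1-\epsilon)/2}\}.$$

An *input* is a sequence of pairs $(c_t,d_t)$ of vectors in $\mathbb R^d$ with
$$\ell_t:=\|c_t\|\le1,\qquad \|d_t\|=1,\qquad \langle c_t,d_t\rangle\ge\alpha\ell_t .$$
Directions are *exact* if $\alpha=1$, that is, if $c_t=\ell_td_t$.

A *protocol* consists of an advisor and a learner who share a random seed $\omega$, independent of the input. In round $t$, the advisor computes a message $m_t$ from $\omega$ and the first $t$ input pairs. The learner chooses $x_t$ in the unit ball from $\omega$, the first $t-1$ pairs, $d_t$, and $m_t$. With $x_0=0$, the regret is
$$\mathcal R=\sum_{t=1}^T\big(\langle c_t,x_t\rangle+\gamma\|x_t-x_{t-1}\|^p\big)+\Big\|\sum_{t=1}^Tc_t\Big\|.$$
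We seek to minimize the supremum of $\mathbb E_\omega\mathcal R$ over inputs. In [3] the first move is free. Our lower bounds work for any starting point, so they transfer to that convention by prepending a zero cost.

A *$(k,J)$-protocol* has $k$ possible messages per round and a seed with at most $J$ values and any distribution. We allow $k\ge2$ with $1\le J\le\infty$, and also the silent case $k=J=1$.

A *$Q$-bit protocol* has an arbitrary seed, but for each seed at most $2^Q$ sequences $(m_1,\dots,m_T)$ occur over all inputs. Silence counts as a message, so information carried by timing is charged.

## 3 Algorithms

Both of our protocols use one learner. As in [6, 2, 3], it keeps a stable base point and shifts it using the hint. There are two shifts. The first uses a length estimate $\lambda_t$ to cancel the regret of the base point. The second uses a certified lower bound $\tau_t\le\ell_t$ to earn a surplus, which will pay for messages in Section 3.3.

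Set $\chi=0$ if $\alpha=1$ and $\epsilon\ge1$, and $\chi=1$ otherwise. The learner has parameters $\rho\ge\rho_0$ and $L\in[1,\rho]$. It also uses constants $A\ge1$, $D\ge2A$, and $\eta\le1/4$, fixed in Lemma 3.2. Let $r=D\rho$ and
$$\Phi(S)=\sqrt{r^2+\|S\|^2},\qquad w(y)=\frac12\Big(\frac ry\Big)^q+\frac{\chi AL}{y},\qquad F(S)=\int_r^{\Phi(S)}(1-w(y))\,dy.$$
Note that $0\le w(y)\le1$ for $y\ge r$. Put $S_t=c_1+\dots+c_t$.

**Algorithm 1** (learner). In round $t$:

1. Set $g_t=\nabla F(S_{t-1})$, $\Phi_t=\Phi(S_{t-1})$, and $\phi_t=\Phi_t/D\ge\rho$.
2. Receive $d_t$ and $m_t$. Decode $m_t$ into $\lambda_t\in[0,L]$ and $\tau_t\in[0,\ell_t]$.
3. Set $v_t=d_t-(1-\chi)g_t$, $\ \delta_t=A\lambda_t/\Phi_t$, and $\beta_t=\eta\,\tau_t^{1/\epsilon}(\rho/\phi_t)^q$.
4. Play $x_t=-(g_t+\delta_tv_t+\beta_td_t)$ and receive $c_t$.

When $\chi=0$, the first shift mixes the base point with the hint, as the algorithm of [4] does in expectation.

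### 3.1 Basic properties

**Lemma 3.1.** *We have $\|x_t\|\le1$. Moreover, $\kappa_t:=\langle d_t,v_t\rangle\in[0,2]$, and for a constant $C_0$ depending only on $\epsilon$:*

1. $F(S_t)-F(S_{t-1})-\langle g_t,c_t\rangle\le C_0\kappa_t\ell_t^2/\Phi_t$;
2. $\|g_{t+1}-g_t\|^p\le C_0\kappa_t(\ell_t/\Phi_t)^p$;
3. $\|v_t\|^p\le C_0\kappa_t$ *and* $\langle c_t,v_t\rangle\ge\alpha\kappa_t\ell_t$.

*Proof.* With $u=S/\Phi$ and $w=w(\Phi)$,
$$\nabla F=(1-w)u,\qquad H:=\nabla^2F=\frac{1-w}{\Phi}(I-uu^\top)-w'uu^\top.$$
Thus $\|g_t\|\le1-w(\Phi_t)$, which gives $\kappa_t\in[0,2]$. If $\chi=1$, then $\delta_t+\beta_t\le w(\Phi_t)$, so $\|x_t\|\le1$. If $\chi=0$, then $\delta_t\le1/2$ and $\beta_t\le w(\Phi_t)/2$, so
$$\|x_t\|\le(1-\delta_t)(1-w(\Phi_t))+\delta_t+\beta_t\le1.$$

Since $0\le-w'\le qw/\Phi$, we have $0\preceq H\preceq(q/\Phi)I$. On the segment from $S_{t-1}$ to $S_t$ we have $\Phi\ge\Phi_t-1\ge\Phi_t/2$, so $\|H\|\le2q/\Phi_t$ there. This proves the three claims for $\chi=1$, where $v_t=d_t$ and $\kappa_t=1$.

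Let $\chi=0$, so that $c_t=\ell_td_t$ and $q\le2\le p$. Using $1-z^2\le2(1-z)$,
$$d_t^\top Hd_t\le\frac{2(1-w)(1-\langle d_t,u\rangle)+2w}{\Phi}=\frac{2(1-\langle d_t,\nabla F\rangle)}{\Phi}.$$
By convexity, $\langle d_t,\nabla F\rangle$ is nondecreasing along the segment. Hence, on the segment,
$$d_t^\top Hd_t\le4\kappa_t/\Phi_t,\qquad \|Hd_t\|^2\le\|H\|\,d_t^\top Hd_t\le16\kappa_t/\Phi_t^2.$$
Also $\|v_t\|^2\le2\kappa_t$ and $\langle c_t,v_t\rangle=\kappa_t\ell_t$. The claims follow by integrating along the segment and using $\kappa_t^{p/2}\le2^{p/2-1}\kappa_t$. ∎

The next lemma reduces the design of length hints to a scalar inequality for
$$\psi_\phi(\ell,\lambda)=\ell^2-2\ell\lambda+\lambda(\lambda/\phi)^\epsilon.$$

**Lemma 3.2.** *There are constants $A,D,\eta,C$ with the following property. Run Algorithm 1 on a fixed input for at most $T$ rounds. If $\mathbb E\,\psi_{\phi_t}(\ell_t,\lambda_t)\le\phi_t\rho/T$ in every round, then*
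$$\mathbb E\,\mathcal R\le C(\rho+\chi L\ln T)-\frac1C\,\mathbb E\sum_t\ell_t\tau_t^{1/\epsilon}(\rho/\phi_t)^q.$$

*Proof.* We have $F(0)=0$. Integrating $w$ gives $\|S\|\le F(S)+pr+\chi AL\ln(1+T)$ whenever $\|S\|\le T$. Each move is a sum of at most five vectors, so
$$\sum_t\|x_t-x_{t-1}\|^p\le2\cdot5^\epsilon\sum_t\big(\|g_{t+1}-g_t\|^p+\delta_t^p\|v_t\|^p+\beta_t^p\big).$$
Telescope $F$ and apply Lemma 3.1. For some $C_1\ge1$ depending only on $\epsilon,\gamma$,
$$\begin{aligned}\mathcal R\le{}&pr+\chi AL\ln(1+T)+\sum_t\big[C_1\beta_t^p-\alpha\ell_t\beta_t\big]\\&+\sum_t\kappa_t\Big[C_1\Big(\frac{\ell_t^2}{\Phi_t}+\Big(\frac{\ell_t}{\Phi_t}\Big)^p+\delta_t^p\Big)-\alpha\ell_t\delta_t\Big].\end{aligned}$$
Take $\eta=\min\{1/4,(\alpha/(2C_1))^{1/\epsilon}\}$. Since $\tau_t\le\ell_t$, the first bracket is at most $-\alpha\ell_t\beta_t/2$.

Next, $(\ell_t/\Phi_t)^p\le\ell_t^2/\Phi_t+\rho/T$. This is immediate for $\epsilon\ge1$. If $\epsilon<1$ and $(\ell_t/\Phi_t)^p>\ell_t^2/\Phi_t$, then $(\ell_t/\Phi_t)^{1-\epsilon}<1/\rho$. Therefore $(\ell_t/\Phi_t)^p\le\rho^{1-2/(1-\epsilon)}\le\rho/T$, because $\rho\ge\rho_0$.

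Take $A=4C_1/\alpha$ and $D=\max\{2A,A^q\}$. The second bracket is then at most
$$\frac{2C_1}{\Phi_t}\psi_{\phi_t}(\ell_t,\lambda_t)+\frac{C_1\rho}T.$$
The quantities $\kappa_t$ and $\Phi_t$ depend only on the input, so the last sum has expectation at most $O(\rho)$. ∎

### 3.2 Length hints take $k$ values

We divide the lengths into classes and let each seed watch $k-1$ of them. The learner makes up for unwatched classes by importance weighting.

**Theorem 3.3.** *There is a $(k,J)$-protocol with expected regret $O(R(T,k,J))$ when $\alpha=1$, and $O(R(T,k,J)+\log T)$ when $\alpha<1$.*

*Proof.* We may assume $J\le\lceil(\ln T)/k\rceil$. Indeed, reducing a larger $J$ to this value leaves $n\ge\frac12\ln T$. Since $\theta_n-\theta_\infty=O(1/n)$, this changes (1) by at most a constant factor.

Choose a distribution on seeds with $\Pr(\omega=j)\ge\frac1{2J}+2^{-j-1}$ for $j=1,\dots,J$. Give class $i\in\{1,\dots,n-1\}$ the *rank* $i$ if $\epsilon\ge1$, and the rank $n-i$ if $\epsilon<1$. Seed $j$ watches the $j$th block of $k-1$ consecutive ranks. Class $i$ is thus watched with probability
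$$\pi_i\ge\max\{1/(2J),\ 2^{-\operatorname{rank}(i)-1}\}.$$

Let $\bar\epsilon=\min\{\epsilon,1/\epsilon\}$. Put $h=\ln(2J)$ if $\epsilon=1$, and $h=\sum_{s\ge1}\bar\epsilon^{\,s-1}(s+1)\ln2$ otherwise. Put $L=4$ if $\epsilon\ge1$, and $L=2J$ otherwise. Define
$$\rho=\max\{2e^hT^{\theta_n},L\},\qquad a_0=1,\qquad a_i=\Big(\frac{a_{i-1}}{\pi_i\rho}\Big)^\epsilon.$$
Unrolling the recursion gives
$$\ln(1/a_i)=\sum_{j=1}^i\epsilon^{i+1-j}\big(\ln\rho-\ln(1/\pi_j)\big).$$
Suppose that $\epsilon\ge1$ or $i=n-1$. The weights in this sum are then proportional to $\bar\epsilon^{\,\operatorname{rank}(j)-1}$, so the weighted mean of $\ln(1/\pi_j)$ is at most $h$. Hence
$$a_i\le(2T^{\theta_n})^{-(\epsilon+\dots+\epsilon^i)}.\tag{3}$$
In particular, $a:=a_{n-1}$ satisfies $a\le1$ and $a^p\le T^{(2+\epsilon)\theta_n-1}$. It follows that $a(a/\rho)^\epsilon\le\rho^2/T$.

The class of a length $\ell$ is the least $i\ge1$ with $\ell>a_i$, if there is one. The advisor names the class if it is watched, and otherwise sends a blank. The learner sets $\tau_t=0$. It decodes a blank as $\lambda=a$, and class $i$ as $\lambda^{(i)}=\min\{a_{i-1},1\}/\pi_i$. These values are at most $2J$. When $\epsilon\ge1$ they are also at most $4$, by (3). Thus $\lambda_t\le L$.

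If $\ell$ has no class, then $\ell\le a$ and $\psi_\rho(\ell,a)\le\rho^2/T$. If $\ell$ has class $i$, then $(\lambda^{(i)}/\rho)^\epsilon\le a_i<\ell\le\pi_i\lambda^{(i)}$, so
$$\mathbb E\,\psi_\rho(\ell,\lambda)\le\ell^2-\pi_i\ell\lambda^{(i)}+\rho^2/T\le\rho^2/T.$$
Since $\phi_t\ge\rho$, Lemma 3.2 gives regret $O(\rho+\chi L\ln T)$, and $\rho=O(R(T,k,J))$. For $\epsilon<1$, the second term is $O(\log^2T)=O(\rho_0)$. For $\epsilon\ge1$, it is $O(\log T)$ and vanishes when $\alpha=1$. ∎

### 3.3 Length hints total $Q$ bits

An adversary can try to exhaust a total budget early. We therefore make each nonzero message earn a surplus. Once the surplus is large enough, the learner can afford to double $\rho$, after which it needs fewer messages.

**Theorem 3.4.** *For $1\le Q\le T$, there is a deterministic $Q$-bit protocol with regret $O(R_{\rm tot}(T,Q))$ when $\alpha=1$, and $O(R_{\rm tot}(T,Q)+\log T)$ when $\alpha<1$.*

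*Proof.* The silent case of Theorem 3.3 attains the first term of the minimum in (2). For the second term we work in phases. Each phase restarts Algorithm 1 with $L=1$ and some $\rho\ge\max\{2\rho_0,\chi\ln T\}$. Put
$$M=M(\rho)=(T/\rho^2)^{1/\epsilon},\qquad \sigma_t=\phi_t(\rho/T)^{1/p}.$$
The message $m_t$ is the least integer $m\ge0$ with $\ell_t\le2^m\sigma_t$. The learner takes $\lambda_t=\min\{1,2^{m_t}\sigma_t\}$. It takes $\tau_t=\sigma_t$ if $m_t\ge1$, and $\tau_t=0$ otherwise.

Since $\lambda_t\ge\ell_t$,
$$\psi_{\phi_t}(\ell_t,\lambda_t)\le\lambda_t\big((\lambda_t/\phi_t)^\epsilon-\ell_t\big).$$
If $m_t=0$, this is at most $\sigma_t^p/\phi_t^\epsilon=\phi_t\rho/T$. If $m_t\ge1$, then $\lambda_t\le2\ell_t$, so it is nonpositive provided that $\phi_t^\epsilon\ell_t^{1-\epsilon}\ge2^\epsilon$. For $\epsilon\ge1$ this follows from $\phi_t\ge2$. For $\epsilon<1$ it follows from
$$\phi_t^\epsilon\ell_t^{1-\epsilon}\ge\phi_t^\epsilon\sigma_t^{1-\epsilon}\ge(\rho^2/T^{1-\epsilon})^{1/p}\ge2.$$
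So Lemma 3.2 applies. Since $\ell_t\ge m_t\sigma_t$, its surplus term satisfies
$$1\ge\ell_t\tau_t^{1/\epsilon}(\rho/\phi_t)^q\ge m_t(\sigma_t\rho/\phi_t)^q=m_t\rho/M.$$
In particular, $m_t\le M$. The move into a new phase costs at most $2^p\gamma$. Including this move, the regret of a phase is at most
$$C_2\rho-\frac{\rho}{C_2M}\sum_tm_t$$
for a constant $C_2$.

End the phase as soon as $\sum_tm_t\ge3C_2^2M$, and then double $\rho$. A completed phase has regret at most $-2C_2\rho$, which covers the largest possible regret of the next phase. Regret is subadditive over phases, so the total is at most $C_2\rho_1$, where $\rho_1$ is the initial parameter.

The messages of one phase sum to at most $(3C_2^2+1)M$, and $M$ decreases geometrically between phases. All messages therefore sum to at most $C_3M(\rho_1)$ for a constant $C_3$. Choose
$$\rho_1=\max\Big\{2\rho_0,\ \chi\ln T,\ \sqrt{T(8C_3/N)^\epsilon}\Big\}.$$
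Then the messages sum to at most $W=\lfloor N/8\rfloor$. Writing $y=\ln(eT/Q)\ge1$, the logarithm of the number of possible sequences is at most
$$\ln\binom{T+W}{W}\le\frac N8\ln\frac{16eT}{N}=\frac{Q}{8y}(\ln16+y+\ln y)\le\frac Q2\le Q\ln2.$$
Finally, $N\le T$ gives $\rho_0\le1+\sqrt{T/N^\epsilon}$, and $\chi\ln T=O(\rho_0)$ when $\alpha=1$. ∎

## 4 Lower bounds

We now show that no encoding improves on these protocols by more than a constant factor when directions are exact. All hard inputs have the form
$$d_t=s_te_1,\qquad c_t=b\,z_te_1,\qquad z_t=s_t\zeta_t,\qquad s_t\in\{\pm1\},\quad\zeta_t\in[0,1].$$
Here $b$ is a constant, and the sequence $(s_t,\zeta_t)$ is random and independent of $\omega$. Projection onto $e_1$ does not increase movement, so we treat $x_t$ as a scalar.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ input pairs. Let $\mathcal G_t$ be the information from which the learner chooses $x_t$. Put
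$$V_t=\mathbb E_{t-1}z_t^2,\qquad \mu_t=\mathbb E[z_t\mid\mathcal G_t].$$
The first lemma extends the one-step calculation of [3, Section 4] to martingales.

**Lemma 4.1.** *For every $K>0$ there is $b=b(K,\epsilon,\gamma)\in(0,1]$ with the following property. Suppose that $\rho\ge1$, that $\mathbb E_{t-1}z_t=0$ for all $t$, and that*
$$\rho^2\le\sum_tV_t\le2\rho^2\ \text{ always},\qquad \sum_t\mathbb E|\mu_t|^q\le K\rho.$$
*Then $\mathbb E\,\mathcal R\ge b\rho/24$.*

*Proof.* Let $\Delta_t=x_t-x_{t-1}$. Since $\mathbb E[z_tx_{t-1}]=0$, the expected cost of round $t$ is
$$\mathbb E\big[b\mu_t\Delta_t+\gamma|\Delta_t|^p\big]\ge-\gamma^{-1/\epsilon}b^q\,\mathbb E|\mu_t|^q.$$
The inequality holds because the integrand is nonnegative unless $|\Delta_t|\le(b|\mu_t|/\gamma)^{1/\epsilon}$.

Let $Z_t=z_1+\dots+z_t$, so that $\mathbb EZ_T^2\in[\rho^2,2\rho^2]$. Expanding the fourth power and using $4Zz^3\le2Z^2z^2+2z^4$ gives
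$$\mathbb E_{t-1}[Z_t^4-Z_{t-1}^4]\le(8Z_{t-1}^2+3)V_t.$$
By Doob's inequality, $\mathbb E\max_tZ_t^2\le8\rho^2$. Hence $\mathbb EZ_T^4\le2\rho^2(64\rho^2+3)\le134\rho^4$. By Hölder's inequality,
$$\mathbb E|Z_T|\ge(\mathbb EZ_T^2)^{3/2}(\mathbb EZ_T^4)^{-1/2}\ge\rho/12.$$
Thus $\mathbb E\mathcal R\ge(b/12-K\gamma^{-1/\epsilon}b^q)\rho$. As $q>1$, a small enough $b$ proves the claim. ∎

In particular, every protocol has regret $\Omega(\rho_0)$, whatever its messages are. For $\epsilon\le1$, take independent fair signs and $\zeta_t=T^{-\epsilon/2}$, as in [3, Theorem 4.2]. For $\epsilon>1$, take one fair sign with $\zeta_1=1$, followed by zeros.

The main step is to find, for any encoding, a distribution on lengths whose second moment is large compared with what the message lets the learner earn. We obtain it by duality.

**Lemma 4.2.** *Let $\rho_0\le\rho\le R(T,k,J)/300$. Let $m_\omega:[0,1]\to\{1,\dots,k\}$ be maps indexed by a random seed with at most $J$ values. There is a finitely supported random variable $\zeta\in[0,1]$, independent of $\omega$, such that $\mu=\mathbb E[\zeta\mid\omega,m_\omega(\zeta)]$ satisfies*
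$$2^{-q}\,\mathbb E\mu^q\le\frac{\mathbb E\zeta^2}{\rho}-\frac\rho T.$$

*Proof.* Write $R=R(T,k,J)$ and $\delta_*=(\rho/T)^{1/p}$. Since $R\le2T$, we have $\delta_*\le1$. Moreover,
$$\delta_*^\epsilon\le\rho\delta_*.\tag{4}$$
This is immediate for $\epsilon\ge1$, and it is equivalent to $\rho\ge\rho_0$ for $\epsilon<1$.

Let $\mathcal L$ consist of $0$ and the powers of two in $[\rho\delta_*,1]$. Merge seeds that induce the same map on $\mathcal L$, so that finitely many remain. For an array of step sizes $\delta(\omega,m)\ge0$, define
$$f_\delta(\ell)=\mathbb E_\omega\big[\ell\,\delta(\omega,m_\omega(\ell))-\delta(\omega,m_\omega(\ell))^p\big]-\frac{\ell^2}\rho+\frac\rho T.$$

*Claim: no array has $f_\delta(\ell)>0$ for all $\ell\in\mathcal L$.*

Suppose that one does. Taking $\ell=0$ and applying Jensen's inequality gives $\mathbb E\,\delta(\omega,m_\omega(0))\le\delta_*$.

Consider the pairs $(\omega,m)$ with $m\ne m_\omega(0)$ and $\delta(\omega,m)<1$. List their step sizes as $y_1\le\dots\le y_r$, and let $\nu_i$ be the probability of the seed in the $i$th pair. Then $r\le n-1$ and $\sum_i\nu_i\le k-1$. Put
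$$y_0=0,\qquad y_{r+1}=1,\qquad h_i=\min\Big\{y_i,\ \sum_{j=1}^i\nu_jy_j\Big\}.$$

A step $y$ has $\ell y-y^p>0$ only if $y^\epsilon<\ell$. So for a positive $\ell\in\mathcal L$ with $\ell\le y_{i+1}^\epsilon$, the expectation in $f_\delta(\ell)$ is at most $\ell(\delta_*+h_i)$. Also $\rho/T=\delta_*^p\le\ell\delta_*$, by (4). Hence $f_\delta(\ell)>0$ implies $\ell\le\rho(2\delta_*+h_i)$. It follows that
$$y_{i+1}^\epsilon\le2\rho(2\delta_*+h_i),\qquad i=0,\dots,r.\tag{5}$$
Indeed, (5) is trivial if $y_{i+1}^\epsilon\le2\rho\delta_*$. Otherwise, take $\ell$ to be the largest power of two not exceeding $y_{i+1}^\epsilon$.

Let $u_i=\max\{y_i,\delta_*\}$. By (4) and (5), $u_{i+1}^\epsilon\le6\rho u_i$. Iterating down from $u_{r+1}=1$ gives
$$\delta_*=u_0\ge(6\rho)^{-(1+\epsilon+\dots+\epsilon^r)}.$$
Therefore $6\rho\ge T^{\theta_{r+1}}\ge T^{\theta_n}$. This contradicts $\rho\le R/300$ if $\epsilon\ne1$ or $k=1$.

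Now let $\epsilon=1$ and $k\ge2$, so that $\theta_n=1/(2n+1)$. Put $G_i=2\delta_*+\sum_{j\le i}\nu_jy_j$. By (5), $G_i\le(1+2\rho\nu_i)G_{i-1}$ and $1\le2\rho G_r$. Since $G_0=2\sqrt{\rho/T}$,
$$T\le16\rho^3\prod_{i=1}^r(1+2\rho\nu_i)^2.\tag{6}$$

- Suppose $\rho\le J$. Since $16\rho^3\le e^{4\rho}$, inequality (6) gives $\ln T\le4\rho k$. Thus $1+(\ln T)/k\le5\rho$. Also $T^{\theta_n}\le e^4$, since $2n+1\ge Jk$. So $R\le5e^4\rho<300\rho$.
- Suppose $\rho>J$. Pad the product to $n-1$ factors. By the AM–GM inequality it is at most $(1+2\rho/J)^{2n-2}\le(3\rho/J)^{2n-2}$. Hence $T\le J^3(3\rho/J)^{2n+1}\le(9\rho/J)^{2n+1}$, using $J^3\le3^J$. So $R\le JT^{\theta_n}\le9\rho$.

Both cases contradict $\rho\le R/300$, which proves the claim.

Each $f_\delta(\ell)$ is concave in $\delta$. The set of vectors in $\mathbb R^{\mathcal L}$ lying coordinatewise below some $f_\delta$ is therefore convex. By the claim, it misses the open positive orthant. A separating hyperplane gives a distribution for $\zeta$ on $\mathcal L$ with $\mathbb Ef_\delta(\zeta)\le0$ for every array $\delta$. Take $\delta=(\mu/2)^{1/\epsilon}$, which is a function of the seed and the message. Since $\mu\delta-\delta^p=(\mu/2)^q$, the lemma follows. ∎

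**Theorem 4.3.** *For every $(k,J)$-protocol, there is a one-dimensional input with exact directions on which the expected regret is $\Omega(R(T,k,J))$.*

*Proof.* Let $\rho=R(T,k,J)/300$. If $\rho<\rho_0$, the bound $\Omega(\rho_0)$ suffices. Otherwise, fix $b$ from Lemma 4.1 with $K=2^{q+1}$.

We build the input round by round, without looking at $\omega$. Suppose $V_1+\dots+V_{t-1}<\rho^2$. Given the past input and a sign $s$, the advisor's message on the pair $(bs\zeta e_1,se_1)$ is a map $m_\omega(\zeta)$. The seed still has its original distribution. Lemma 4.2 supplies a distribution $P_s$ for $\zeta$. Its second moment is at least $\rho^2/T$, so its mean $\bar\zeta_s$ is positive.

Choose $s_t=+1$ with probability $\bar\zeta_{-1}/(\bar\zeta_{+1}+\bar\zeta_{-1})$, and $s_t=-1$ otherwise. Draw $\zeta_t$ from $P_{s_t}$. Then
$$\mathbb E_{t-1}z_t=0,\qquad \rho^2/T\le V_t\le1,\qquad \mathbb E_{t-1}|\mu_t|^q\le2^qV_t/\rho.$$
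The sum of the $V_t$ reaches $\rho^2$ by round $T$, and afterwards we use zero costs. Thus $\rho^2\le\sum_tV_t\le2\rho^2$ and $\sum_t\mathbb E|\mu_t|^q\le2^{q+1}\rho$. Lemma 4.1 gives expected regret $\Omega(\rho)$. Since the input is independent of the seed, some fixed input does as well. ∎

For the total budget we rescale the sparse instance of [3, Theorem 4.3]. If nonzero costs have frequency $\pi$, each useful prediction of one consumes about $\log(1/\pi)$ bits.

**Theorem 4.4.** *Let $1\le Q\le T$. For every $Q$-bit protocol, with any amount of shared randomness, there is a one-dimensional input with exact directions on which the expected regret is $\Omega(R_{\rm tot}(T,Q))$.*

*Proof.* Let $M=\max\{N,T^{1/(2+\epsilon)}\}$ and $\rho=\sqrt{T/M^\epsilon}$. Then $R_{\rm tot}=1+\rho$ and $\rho\le M\le T$. By the bound $\Omega(\rho_0)$, we may assume $\rho\ge1$. Put
$$\sigma=(\rho/M)^{1/q},\qquad \pi=(M/T)^{1/q}.$$
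Take fair signs $s_t$ and $\zeta_t=\sigma\xi_t$ with $\xi_t\sim\mathrm{Bernoulli}(\pi)$, all independent. Then
$$\sum_tV_t=T\pi\sigma^2=(T/M^\epsilon)^{1/p}\rho^{2/q}=\rho^2.$$

Let $Y_t=\Pr(\xi_t=1\mid\mathcal G_t)$, so that $|\mu_t|=\sigma Y_t$. Write $\mathrm{kl}$ for binary relative entropy. By independence and the chain rule for mutual information,
$$\begin{aligned}\sum_t\mathbb E\,\mathrm{kl}(Y_t\|\pi)&=\sum_tI(\xi_t;\mathcal G_t)\le\sum_tI(\xi_t;m_{1:T}\mid\omega,s_{1:T},\xi_{1:t-1})\\&=I(\xi_{1:T};m_{1:T}\mid\omega,s_{1:T})\le Q\ln2.\end{aligned}\tag{7}$$

We claim that every $Y\in[0,1]$ satisfies
$$Y^q\le e^{2q}\pi^q+\frac{2(2+\epsilon)\,\mathrm{kl}(Y\|\pi)}{\ln(e/\pi)}.\tag{8}$$
This is clear if $Y\le e^2\pi$. Otherwise $\ln(Y/\pi)\ge2$, and
$$\mathrm{kl}(Y\|\pi)\ge Y\ln(Y/\pi)-Y\ge\tfrac12Y\ln(Y/\pi).$$
Since $Y^{1/\epsilon}\ln(1/Y)\le\epsilon$, we also have
$$Y^{1/\epsilon}\ln(e/\pi)\le1+\epsilon+\ln(Y/\pi)\le(2+\epsilon)\ln(Y/\pi).$$
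Together these inequalities give (8).

The function $x\ln(eT/x)$ increases on $(0,T]$, and $N\le Q$. Therefore
$$Q\le N\ln(eT/N)\le M\ln(eT/M)\le qM\ln(e/\pi).$$
Combining this with (7) and (8),
$$\sum_t\mathbb E|\mu_t|^q\le\frac\rho M\big(e^{2q}M+2(2+\epsilon)qM\big)=K\rho,$$
where $K$ depends only on $\epsilon$. This holds for every $b$, so Lemma 4.1 and averaging over inputs complete the proof. ∎

*Remark.* The proof uses the budget only on inputs whose lengths take two values. It therefore also covers an advisor who reveals the exact length in $O(\sqrt T)$ rounds of its choice and is otherwise silent, since on these inputs $Q=O(\sqrt T\log T)$. For $\epsilon=1$ the regret is then $\Omega(T^{1/4})$, even with exact directions in every round. Without movement costs, $O(\sqrt T)$ hints give logarithmic regret [4].

## 5 Conclusions

The two rates known for hints with movement costs are the endpoints of two tradeoffs, which we have determined up to constants for exact directions. Under a limit per round, the exponent depends on the alphabet and the seed only through $J(k-1)$, so even one shared coin flip gives a polynomial improvement. Under a limit on total information, randomness gives no improvement in order. We leave open the optimal tradeoffs when an unknown number of directions or messages are corrupted.

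## References

[1] R. Ben-Basat, M. Mitzenmacher, and S. Vargaftik. How to send a real number using a single bit (and some shared randomness). In *ICALP*, 2021.

[2] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. In *ICML*, 2020.

[3] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Power of hints for online learning with movement costs. In *AISTATS*, 2021.

[4] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. In *NeurIPS*, 2021.

[5] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *ITCS*, 2023.

[6] O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. In *NIPS*, 2017.

[7] S. Di Gregorio, A. Gupta, S. Leonardi, and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

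[8] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automatic Control*, 46(9), 2001.

[9] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. Online computation with advice. *Theoretical Computer Science*, 412(24), 2011.

[10] P. Mayekar and H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. In *AISTATS*, 2020.
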